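# Globally Optimal Paper Bidding up to a Constant Number of Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conference peer review, reviewers arrive one at a time and bid on papers from an ordered list, and papers near the top attract more bids. Fiez, Shah and Ratliff asked whether the lists can be chosen in a globally optimal way for every similarity matrix. We study this question for the number of papers left with too few bids. Under the optimal policy its expectation can be exponentially small, so approximating the total gain does not control it.

We give a polynomial-time algorithm, RESERVE, that is within a factor $1+\varepsilon$ of the optimal adaptive policy for every similarity matrix. It needs to know the arrival order, and it needs a small advantage over the optimum. Under logarithmic position bias, it suffices to deny the optimum an $\varepsilon$ fraction of its bids and the first $K$ positions, where $K$ does not depend on the numbers of papers and reviewers. When reviewers read the top $b$ papers, a relative advantage of $O(\sqrt{\log b/b})$ suffices, and $\Omega(1/\sqrt b)$ is necessary unless $\mathsf{NP}\subseteq\mathsf{BPP}$. If the arrival order is unknown, no constant number of extra positions suffices in general.

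## 1 Introduction

Bidding is meant to find several willing reviewers for every submission, and it often fails to do so. At NeurIPS 2016, 278 papers received at most two positive bids (Shah et al., 2018). The platform can influence the outcome, because the position of a paper in a reviewer's list affects its chance of receiving a bid (Cabanac and Preuss, 2013).

Fiez, Shah and Ratliff (2020) formalized the choice of lists as a sequential decision problem. Their algorithm, SUPER\*, is optimal for the last reviewer and nearly optimal under a community model. In their experiments it substantially reduces the number of papers with too few bids. Their first open problem asks for an algorithm that is globally optimal for every similarity matrix, or for a hardness result.

The usual response would be to approximate the optimal gain. Such a guarantee misses the purpose of bidding: an algorithm with 99% of the optimal gain may leave one paper in a hundred without bids, even when the optimal policy almost never leaves any. We therefore approximate the *loss*, for example the expected number of papers with fewer than $r$ bids.

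This is a question about rare events. A good policy promises the same scarce positions to many papers, knowing that few of them will still need help when the time comes. In a large conference, some of these positions will be oversubscribed. The papers turned away then compete for later positions and push out other papers. Our main technical result shows that a small reserve of positions contains these cascades.

### 1.1 Our contributions

**Algorithm design (Section 3).** RESERVE solves a linear program that gives each paper its own plan. Papers follow their plans independently. A paper that loses a bid to congestion moves to a separate set of reserve positions.

**Global guarantees (Section 4.1).** Every bidding history of every paper is at most $1+\varepsilon$ times as likely under RESERVE as under its plan. This gives a $(1+\varepsilon)$-approximation of the optimal loss with no additive error. The required advantage is independent of the size of the conference and of the similarity matrix.

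**Lower bounds (Section 4.2).** For reviewers who read $b$ papers, we determine the advantage that a polynomial-time algorithm needs up to a factor $O(\sqrt{\log b})$. We also show that knowledge of the arrival order cannot be dropped. The latter bound applies to SUPER\*, to the standard baselines, and to lists fixed before the order is known.

### 1.2 Related Work

Our model is that of Fiez et al. (2020). Meir et al. (2021) improve bidding through a market instead.

With one visible position and one required bid, the problem is online matching with stochastic rewards (Mehta and Panigrahi, 2012). Udwani (2026) gives a $0.591$-competitive algorithm for arbitrary probabilities. Papadimitriou et al. (2021) and Teng and Yang (2026) study the complexity of competing with the optimal online matching policy. These results concern the reward collected.

Our linear program is the standard relaxation of a weakly coupled decision process (Whittle, 1988; Adelman and Mersereau, 2008). It is known to give asymptotically optimal rewards (Brown and Smith, 2020; Goldsztajn and Avrachenkov, 2024). Following simulated single-item processes is also a known idea (Alaei, 2014; Hong et al., 2023). Applied to $d$ papers with a Chernoff bound, it gives additive error $1/\mathrm{poly}(d)$ using a number of extra positions that grows like $\log d$. With a constant number, its error bound is linear in $d$. We remove both the logarithm and the additive error.

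Crutchfield et al. (2008) study the time to finish all jobs on unreliable machines, and obtain a doubly logarithmic approximation. We use their representation of failure probabilities by additive hazards. Comparing against a slightly weaker optimum is resource augmentation (Kalyanasundaram and Pruhs, 2000).

The reserve resembles the overflow area of a hash table (Arbitman et al., 2010). Our analysis is in the spirit of witness trees (Moser and Tardos, 2010), and it uses the subset form of the Chernoff bound (Schmidt et al., 1995). The hardness proof draws on the reduction from set splitting to discrepancy of Charikar et al. (2011).

## 2 Problem Formulation

There are $d$ papers and $n$ reviewers, with similarities $S_{i,j}\in[0,1]$. Reviewers arrive in the order $1,\dots,n$. Unlike Fiez et al., we assume that this order is known, except in Theorem 5. A policy chooses the position $\pi_i(j)$ of each paper $j$ for reviewer $i$ after seeing all earlier bids.

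**Reviewer bidding model.** Reviewer $i$ bids on paper $j$ independently with probability $f(\pi_i(j),S_{i,j})$. We assume these probabilities are at most a constant $p_{\max}<1$, and write
$$L=\max\{1,-\ln(1-p_{\max})\}.$$
We use two running examples. The *logarithmic model* of Fiez et al. has $f(k,s)=s/\log_2(k+1)$. The *top-$b$ model* has $f(k,s)=s\,\mathbf 1\{k\le b\}$.

**Paper-side loss.** Let $g_j$ be the final number of bids on paper $j$. For a given $r\ge1$ and non-negative, non-increasing functions $\phi_j$, the loss is
$$\mathcal L=\sum_j\phi_j(\min\{g_j,r\}).$$
Taking $\phi_j(g)=\mathbf 1\{g<r\}$ counts the papers with too few bids. Taking $\phi_j(g)=r-g$ gives the shortfall in the paper-side gain $\min\{g,r\}$ of Fiez et al.

**Reviewer-side gain.** For a non-negative function $\gamma_r$ that is non-increasing in the position, let $\mathcal G_r=\sum_{i,j}\gamma_r(\pi_i(j),S_{i,j})$. In the logarithmic model, $\gamma_r(k,s)=(2^s-1)/\log_2(k+1)$.

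**Benchmark.** The chairs choose an attainable target $R\ge0$. Let $\mathsf{OPT}$ be the least expected loss of any policy with $\mathbb E[\mathcal G_r]\ge R$ under $(f,\gamma_r)$. There is no limit on its computation.

**Advantage.** Our algorithm faces reviewers described by $(f^+,\gamma_r^+)$. It has *advantage $(\sigma,\varepsilon)$* if, for all $k'\le\sigma(k)$,
$$f^+(k',s)\ge\min\{1,(1+\varepsilon)f(k,s)\},\qquad \gamma_r^+(k',s)\ge\gamma_r(k,s).$$
In the top-$b$ model we take $R=0$, and *relative advantage $\xi$* means
$$f^+(k,s)=\min\{1,(1+\xi)s\}\,\mathbf 1\{k\le(1+\xi)b\}.$$

## 3 Algorithm

### 3.1 A Plan for Future Bids

The *state* of a paper is its number of bids, capped at $r$. A *request* $q=(i,j,g,k)$ means that paper $j$, in state $g$, asks for position $k$ in the list of reviewer $i$. Its success probability is $p_q=f(k,S_{i,j})\mathbf 1\{g<r\}$, and its *hazard* is $\ell_q=-\ln(1-p_q)\le L$.

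A *plan* is a vector $z\ge0$ satisfying
$$\begin{aligned}
\textstyle\sum_k z_{1,j,g,k}&=\mathbf 1\{g=0\},\\
\textstyle\sum_k z_{i+1,j,g,k}&=\textstyle\sum_k(1-p_{i,j,g,k})z_{i,j,g,k}+\sum_kp_{i,j,g-1,k}\,z_{i,j,g-1,k},\\
\textstyle\sum_{j,g}z_{i,j,g,k}&\le1,
\end{aligned}$$
where terms with state $-1$ are zero.

Every policy defines a plan, in which $z_{i,j,g,k}$ is the probability that reviewer $i$ sees paper $j$ in state $g$ at position $k$. Expected loss and reviewer-side gain are linear in $z$. Linear programming therefore finds a plan with loss at most $\mathsf{OPT}$ and gain at least $R$.

A plan defines a Markov chain for each paper. In each state the paper draws a request $q$ with probability proportional to $z_q$, and it advances with probability $p_q$. A *path* is the resulting sequence of requests and outcomes. Write $P$ for its law. Under $P$, request $q$ occurs with probability $z_q$.

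Given $\eta>0$, write $P^+$ for the law of the same chain with the success probabilities
$$p_q^+=1-e^{-(1+\eta)\ell_q}\le(1+\eta)p_q.$$

### 3.2 Intuition Behind the Algorithm

Divide each reviewer's positions into consecutive blocks of size $b$, called *shelves*; the last may be smaller. Under the plan, a shelf receives at most $b$ requests on average. We give it somewhat more than $b$ slots and let the papers run independently under $P^+$.

Occasionally a request is denied. We then toss a coin to see whether it would have succeeded. If not, the paper continues as planned. Otherwise the paper is *displaced*, and it continues its plan in the reserve.

Reserve slots can also overflow, but they go to the requests with the largest hazards. While one paper is kept waiting, many others therefore collect bids at least as fast as it would have. Each of them needs at most $r$ bids. A long wait thus requires a steady supply of different displaced papers, and we show that such a supply is very unlikely.

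### 3.3 Formal Algorithm Description

The parameters are an integer $b\ge1$ and $0<\eta\le1/(8Lr)$. For a sufficiently small constant $c_0\le1/4$ depending only on $L$, set
$$\Gamma=e^{3\eta Lr},\qquad \theta=\frac{c_0\eta}{r},\qquad \delta=\frac{c_0\eta^2}{b}.$$
Each shelf has $a$ *regular* slots and $\kappa$ *reserve* slots, where
$$a=\Big\lceil(1+\eta)\Gamma b+\frac2\eta\ln\frac1\delta\Big\rceil,\qquad \kappa=\Big\lceil\frac{2re^L}{\theta}\Big\rceil.$$
Their total is
$$B=a+\kappa=b+O\Big(\eta rb+\frac{r^2+\ln(b/\eta)}{\eta}\Big).\tag{1}$$
Rank the possible requests on each shelf by decreasing hazard, breaking ties in a fixed way.

Each paper has a *regular path*, which continues to the end even if the paper is displaced. It also has a *credited path*. The two coincide until displacement.

**Algorithm RESERVE.** For each reviewer $i$:

1. Every paper draws the next request of its regular path. On each shelf, grant the first $a$ of these requests in the ranking.
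2. Every displaced paper draws the next request of its credited path. On each shelf, grant the first $\kappa$ of these *reserve requests*.
3. Every paper draws a position $\tilde k$ with law $(\sum_gz_{i,j,g,k})_k$, maximally coupled with the position it requested in step 1. If $\tilde k$ is on a different shelf, give the paper a regular slot there if one is still free.
4. List the papers holding slots, shelf by shelf, keeping only the first occurrence of each. Append all other papers, show the list, and observe the bids.
5. A paper's *active* request is its reserve request if it is displaced, and its regular request otherwise. Determine the outcomes as follows.
   - A granted active request $q$ succeeds if the reviewer bids on the paper and an independent coin of bias $p_q^+/f^+(\pi_i(j),S_{i,j})$ comes up heads.
   - A denied reserve request fails.
   - Every other regular request $q$ succeeds by an independent coin of bias $p_q^+$.
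6. If an active regular request was denied but succeeded, its paper becomes displaced. The credited path records this request as a failure.

A slot on the shelf of position $k$ gives a position at most
$$\sigma(k)=B\lceil k/b\rceil.$$
With advantage $(\sigma,\eta)$, the bias in step 5 is therefore at most one. Every credited success is a real bid. Step 3 serves only the reviewer-side gain. Assuming exact sampling from the stated probabilities, the algorithm runs in polynomial time.

## 4 Theoretical Results

All proofs are in Appendix A. Constants may depend on $p_{\max}$, but never on $n$, $d$ or $S$.

### 4.1 Global Optimality

The first result compares the algorithm with its plan, one path at a time.

**Theorem 1.** *Run RESERVE on any plan, with advantage $(\sigma,\eta)$. For every paper $j$:*

*(a) For every path $\omega$, the credited path of $j$ equals $\omega$ with probability at most $e^{3\eta Lr}P(\omega)$.*

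*(b) For every reviewer $i$ and position $k$,*
$$\mathbb P\big(\pi_i(j)\le\sigma(k)\big)\ge(1-\eta)\sum_g\sum_{k'\le k}z_{i,j,g,k'}.$$

Part (a) holds however small $P(\omega)$ is. The theorem also applies to a plan that maximizes a weighted sum of paper-side and reviewer-side gain. Applying it to the plan of Section 3.1 gives our main guarantee.

**Theorem 2.** *For every $r\ge1$ and $\varepsilon\in(0,1)$ there is $K=O(r^3\varepsilon^{-2}\ln(2/\varepsilon))$ such that the following holds for every similarity matrix and bidding function. With advantage $(k\mapsto(1+\varepsilon)k+K,\ \varepsilon)$, RESERVE satisfies*
$$\mathbb E[\mathcal L]\le(1+\varepsilon)\,\mathsf{OPT},\qquad \mathbb E[\mathcal G_r]\ge(1-\varepsilon)R.$$

In the logarithmic model, the advantage can be expressed as a handicap for the benchmark. No assumption on the similarities is then needed.

**Corollary 1.** *Let the reviewers follow the logarithmic model. Define the benchmark by evaluating the bidding and reviewer-side gain functions at position $k+K$ instead of $k$, and multiplying them by $1-\varepsilon$. For some $K=O(r^3\varepsilon^{-2}\ln(2/\varepsilon))$, both conclusions of Theorem 2 hold for every $S\in[0,1]^{n\times d}$.*

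For reviewers with a fixed attention span, the required advantage vanishes as the span grows.

**Theorem 3.** *Fix $r$. In the top-$b$ model, for some $\xi=O(\sqrt{\ln(2b)/b})$, RESERVE with relative advantage $\xi$ satisfies $\mathbb E[\mathcal L]\le(1+\xi)\mathsf{OPT}$ for every similarity matrix with entries at most $p_{\max}$.*

### 4.2 Limits on Global Optimality

In this subsection, the loss is the number of papers with no bid, and all similarities are at most $1/2$. The rate in Theorem 3 is optimal up to a factor $O(\sqrt{\ln b})$.

**Theorem 4.** *There are constants $c,b_0>0$ such that, for every fixed $b\ge b_0$, it is NP-hard to distinguish the following cases in the top-$b$ model:*

*(a) $\mathsf{OPT}\le e^{-\Omega(d)}$.*

*(b) Every policy with relative advantage $c/\sqrt b$ has loss $\Omega(d)$ with probability $1-e^{-\Omega(d)}$.*

*The implied constants may depend on $b$.*

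One simulated run of an $e^{o(d)}$-approximation algorithm would distinguish the two cases. Hence no such polynomial-time algorithm exists at this advantage unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

The final result makes no computational assumption.

**Theorem 5.** *For every integer $C\ge1$ there are arbitrarily large top-$1$ instances, each with a family of arrival orders, such that $\mathsf{OPT}\le e^{-\Omega(d)}$ for every order in the family. Every algorithm that does not know the order has expected loss $\Omega(d)$ for one of these orders, even with $f^+(k,s)=\frac32s\,\mathbf 1\{k\le C\}$. The implied constants may depend on $C$.*

In particular, this applies to SUPER\* with the zero or mean heuristic.

## 5 Discussion

With a known arrival order, a small advantage suffices to approximate the optimal loss on every similarity matrix. The lower bounds show that neither condition can be removed in general. They concern reviewers with a fixed attention span, and we do not claim them for the logarithmic model. Our constants are not tuned for practice, and we report no experiments.

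Several problems remain open:

- Does a similar guarantee hold for a uniformly random order, against the best policy that does not know the order?
- Can the factor $\sqrt{\ln b}$ or the dependence on $r$ be removed?
- Can the loss be defined by the final assignment, including limits on reviewer loads?

Since the loss need not be convex, the results also apply to all-or-nothing objectives. An example is the number of crowdfunding projects that fail to attract $r$ backers.

## Appendix A: Proofs

### A.1 Proof of Theorem 1: Comparison with the Plan

Section A.1.1 collects preliminary facts and proves part (b). Section A.1.2 defines a randomized exploration that explains a displaced paper's history. Section A.1.3 sums over its possible results to prove part (a). The two lemmas used there are proved in Section A.1.4.

#### A.1.1 Notation and Preliminaries

In this proof, $O(\cdot)$ hides constants depending only on $L$, and not on $c_0$. Note that $\Gamma<2$ and $2/\kappa\le\eta/4$.

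A *segment* is a consecutive part of a path, whose last request may have no recorded outcome. Its probability is taken conditional on its starting state. Let $|\omega|$ be the total hazard of the requests in $\omega$ with recorded outcomes. We have
$$(1-p_q^+)e^{\eta\ell_q}=1-p_q,\qquad p_q^+e^{\eta\ell_q}\le e^{2\eta L}p_q.$$
A segment has at most $r$ successes, so
$$P^+(\omega)e^{\eta|\omega|}\le e^{2\eta Lr}P(\omega).\tag{2}$$

For a request $q$, let $\mu(q)=\Gamma\sum z_{q'}$, where the sum is over the requests $q'$ ranked ahead of $q$ on its shelf. Then $\mu(q)\le\Gamma b$. Put $a_0=a-\Gamma b$. For $0\le\mu\le\Gamma b$, the choice of $a$ gives
$$(1+\eta)^{-\mu-a_0}e^{\eta\mu}\le\exp(\eta^2\mu/2-\eta a_0/2)\le\delta.\tag{3}$$

Every regular request succeeds independently with probability $p_q^+$, whether or not it is granted. The regular paths are therefore independent with law $P^+$. They determine which papers are displaced, and when.

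Given the regular paths, generate the reserve outcomes by giving each reserve request an independent exponential *clock* $U$ of rate $1+\eta$. The request $q$ *rings* if $U<\ell_q$. It succeeds exactly when it rings and is granted.

**Proof of part (b).** By maximal coupling, the probability that a paper chooses position $k$ in step 1 or step 3 is the larger of its probabilities under $P$ and $P^+$. By (2), the expected number of papers choosing a given shelf in these steps is at most $\Gamma b$.

These choices are independent across papers. Condition on the choices of paper $j$. By Markov's inequality and (3), at least $a$ other papers choose the shelf of $\tilde k$ with probability at most $(1+\eta)^{-a}e^{\eta\Gamma b}\le\delta\le\eta$. Otherwise $\pi_i(j)\le\sigma(\tilde k)$. This proves (b).

#### A.1.2 The Exploration

Fix a paper $j_0$, a path $\omega_0$, and a failed request $q_0$ on it. Let $\mathcal E$ be the event that $j_0$ is displaced at $q_0$ and has credited path $\omega_0$.

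For a credited path, or an initial segment of one, with displacement at $q^*$, write $\omega=(\omega',q^*,\omega'')$. Thus $\omega''$ is its part in the reserve.

We explore a completed run in $\mathcal E$. The exploration maintains:

- a set of *revealed* papers, whose entire regular paths $\bar\omega_j$ are recorded;
- a subset $W$ of *enlisted* papers, each with a recorded reserve segment $\omega_j''$.

The *depth* $D_\rho$ of shelf $\rho$ is the largest hazard of a failed request on $\rho$ in these reserve segments, or zero if there is none. A ring on $\rho$ is *covered* if its clock is below $D_\rho$.

Let $N(q)$ be the number of revealed regular requests ranked ahead of $q$ on its shelf. Call $q$ *exposed* if
$$N(q)>\Gamma b-\mu(q).$$
Depths only increase, and exposed requests remain exposed.

**Enlisting a paper.** To enlist $j$ with segment $(\omega',q^*,\omega'')$, add it to $W$ and record $\omega''$. If $j$ was already revealed, do nothing more.

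Otherwise, reveal $j$. If $q^*$ is not exposed, also take a *sample*. Consider the unrevealed papers with a regular request ahead of $q^*$, and reveal each independently with probability $\eta/(1+\eta)$. Since $q^*$ was denied, there are at least $a-N(q^*)\ge\mu(q^*)+a_0$ such papers. A given sample $A$ therefore has probability at most
$$\eta^{|A|}(1+\eta)^{-\mu(q^*)-a_0}.\tag{4}$$

**Candidates.** The finitely many hazard values divide $[0,L)$ into half-open intervals, called *layers*. A *candidate* is a tuple $\alpha=(j,\omega,q^*,I)$ in which:

- $\omega$ is an initial segment for $j$, ending in a request $q$ with no outcome;
- $q^*$ is a failed request of $\omega$;
- $I$ is a layer contained in $[0,\ell_q)$.

The candidate is *open* if it has not been examined, $j\notin W$, and $I\subseteq[0,D_\rho)$ for the shelf $\rho$ of $q$.

It is *true* if $j$ was displaced at $q^*$, its credited path begins with $\omega$, the clock of $q$ lies in $I$, and $j$ has no earlier ring covered at the current depths.

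**The procedure.** First enlist $j_0$ with its entire path. Then, while an open candidate exists, examine the first one in a fixed order. If it is true, answer yes with probability $\theta$. In all other cases answer no. After a yes, enlist its paper with its segment.

The *transcript* $x$ consists of the answers, samples and revealed paths. The transcript so far determines the next candidate, so the possible transcripts form a finite tree.

#### A.1.3 Summing over Transcripts

Define $\mathrm{wt}(x)$ as the product of the following factors:

1. $P^+(\bar\omega_j)$ for each revealed paper;
2. $2P^+(\omega_j'')e^{\eta|\omega_j''|/4}$ for each enlisted paper;
3. $\theta\,\mathbb P(U\in I)$ for each candidate answered yes;
4. expression (4) for each sample.

The first lemma lets us treat the recorded paths as if they were independent and never denied a slot.

**Lemma 1.** *For every $x$, $\ \mathbb P(\mathcal E\text{ occurs and the transcript is }x)\le\mathrm{wt}(x)$.*

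Define the *budget*
$$\Phi(x)=\sum_{j\text{ revealed}}\Big(\eta r+\frac\eta2|\bar\omega_j|\Big)+\sum_{j\in W}\frac\eta4|\omega_j''|.\tag{5}$$

Suppose candidate $\alpha$ is examined at some node of the tree. For each possible result of answering yes and enlisting its paper, multiply the new weight factors by the exponential of the increase in $\Phi$. Let $w(\alpha)$ be the sum of these products. Define $w_0$ in the same way for the initial enlistment of $j_0$.

**Lemma 2.** *If $c_0$ is small enough, then $\sum_{\alpha\text{ examined}}w(\alpha)\le\Phi(x)$ for every transcript $x$. Moreover,*
$$w_0\le O(\delta)\,\ell_{q_0}P^+(\omega_0)e^{\eta|\omega_0|/2}.$$

**Completing the bound.** The lemmas give
$$\mathbb P(\mathcal E)\le\sum_x\mathrm{wt}(x)\,e^{\Phi(x)}\prod_{\alpha\text{ examined}}\frac1{1+w(\alpha)}.$$
At each examination, the no branch contributes the factor $1/(1+w(\alpha))$. The yes branches together contribute $w(\alpha)/(1+w(\alpha))$. Summing from the leaves to the root gives $\mathbb P(\mathcal E)\le w_0$.

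Now sum over $q_0$, using
$$\sum_{q_0}\ell_{q_0}\le|\omega_0|\le\frac2\eta e^{\eta|\omega_0|/2}.\tag{6}$$
The probability of following $\omega_0$ without displacement is at most $P^+(\omega_0)$. In total, the credited path equals $\omega_0$ with probability at most
$$\big(1+O(\delta/\eta)\big)P^+(\omega_0)e^{\eta|\omega_0|}\le(1+\eta)e^{2\eta Lr}P(\omega_0)\le\Gamma P(\omega_0).$$
This proves part (a). ∎

#### A.1.4 Proofs of Lemmas 1–2

**Proof of Lemma 1.** Fix $x$. Call a reserve request *specified* if it belongs to one of the segments $\omega_j''$. A run that can produce $x$ contains all specified requests. The clock of each specified request $q$ must also satisfy the appropriate condition below.

- For a recorded success, $U<\ell_q$.
- For the last request of a candidate, $U\in I$.
- For a recorded failure, $U\ge\ell_q$ if it is granted, and $U\ge\min\{\ell_q,D'\}$ if it is denied. Here $D'$ is the depth of its shelf just before its paper was enlisted.

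Let $F$ be the event that the specified requests are made and these conditions hold. For a recorded failure put $J_q=[D',\ell_q)$, which may be empty. From now on, depths are the final ones. On a shelf $\rho$, the intervals $J_q$ are disjoint subsets of $[0,D_\rho)$.

*Papers that were not enlisted.* Let $Y$ be the number of papers outside $W$ that have a covered ring. The first covered ring of such a paper defines a candidate that was examined. It was true when examined, because depths only increase, and it was answered no. Given the run, the probability of producing $x$ is therefore at most $\theta^{|W|-1}(1-\theta)^Y$ times the sample factors (4).

Let $Z$ count the unspecified reserve requests that succeed with a covered ring. Each paper has at most $r$ successes, so $Z\le r(Y+|W|)$. Hence
$$(1-\theta)^Y\le(1-\theta)^{-|W|}(1-\theta/r)^Z.\tag{7}$$

*One reviewer at a time.* Condition on all regular paths, consistently with $x$ and its recorded displacements. We bound $\mathbb E[\mathbf 1_F(1-\theta/r)^Z]$ by conditioning successively on the history before each reviewer.

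If the conditions of $F$ have held so far, the next specified requests are drawn with the probabilities given by the plan. Condition on all reserve requests to this reviewer. This determines which are granted, and the clocks remain independent.

The clock conditions have the probability they would have if every request were granted, multiplied by
$$\exp\Big((1+\eta)\sum_{q\text{ a denied recorded failure}}|J_q|\Big).$$
Suppose $u\in J_q$ for a denied request on shelf $\rho$. Then $u<D_\rho$, and $\kappa$ granted reserve requests on $\rho$ have hazard greater than $u$. Since the intervals are disjoint, on this shelf we obtain
$$\sum_{q\text{ a denied recorded failure}}|J_q|\le\frac1\kappa\sum_{q\text{ granted}}v_q,\qquad v_q=\min\{\ell_q,D_\rho\}.$$
The extra multiplier is thus at most $e^{2v_q/\kappa}$ per granted reserve request.

An unspecified granted request contributes to $(1-\theta/r)^Z$ a factor with expectation
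$$1-\frac\theta r\big(1-e^{-(1+\eta)v_q}\big)\le\exp\Big(-\frac{\theta e^{-L}}r v_q\Big)\le e^{-2v_q/\kappa}.$$
This cancels its share of the multiplier. The specified requests of paper $j$ contribute at most $\exp(2(|\omega_j''|+L)/\kappa)$ over the whole run. Consequently,
$$\mathbb E\big[\mathbf 1_F(1-\theta/r)^Z\big]\le\prod_{j\in W}P^+(\omega_j'')e^{2(|\omega_j''|+L)/\kappa}\prod_{\text{yes answers}}\mathbb P(U\in I).$$

Combine this with (7), using $2/\kappa\le\eta/4$ and $(1-\theta)^{-1}e^{2L/\kappa}\le2$. Finally, the regular paths agree with the revealed ones with probability $\prod_jP^+(\bar\omega_j)$. This gives $\mathrm{wt}(x)$. ∎

**Proof of Lemma 2.** We begin with three sums.

*Samples.* Sum a sample's weight and budget factors over all samples and their revealed paths. Each sampled path contains a request ahead of $q^*$. By (2),
$$P^+(\bar\omega)e^{\eta r+\eta|\bar\omega|/2}\le\Gamma P(\bar\omega).$$
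The sum is therefore at most $(1+\eta)^{-\mu(q^*)-a_0}e^{\eta\mu(q^*)}$, which is at most $\delta$ by (3).

*Regular continuations.* The regular path of a newly enlisted paper begins with $\omega'$ and a success at $q^*$. By (2), summing $P^+(\cdot)e^{\eta|\cdot|/2}$ over its possible continuations gives $O(1)$.

*Reserve continuations.* Fix $q^*$. Summing $\mathbb P(U\in I)$ over the layers of a candidate's last request gives that request's success probability under $P^+$. By (2), and since a path has at most $r$ successes,
$$\sum_{\omega'',I}P^+(\omega'')e^{\eta|\omega''|/2}\,\mathbb P(U\in I)\le2r.\tag{8}$$

We now split the examined candidates into three classes, according to their status when examined.

*Class 1: $j$ is unrevealed and $q^*$ is not exposed.* A sample is taken. The regular path has a success at $q^*$ where $\omega$ has a failure, and $p_{q^*}^+/(1-p_{q^*}^+)=O(\ell_{q^*})$. The first two sums give
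$$w(\alpha)\le O(\delta\theta)\,\ell_{q^*}P^+(\omega)e^{\eta|\omega|/2}\,\mathbb P(U\in I).$$
No request is exposed initially. The same calculation without the factor $\theta\,\mathbb P(U\in I)$ therefore proves the bound on $w_0$.

Sum over $q^*$ as in (6), and apply (2) and $\mathbb P(U\in I)\le2|I|$. For fixed $j,\omega,I$, the result is at most $O(\delta\theta/\eta)P(\omega)|I|$.

The values $P(\omega)$ of all initial segments ending on shelf $\rho$ sum to at most $b$. The examined layers on $\rho$ have total length at most $D_\rho$. This class therefore contributes at most
$$O\Big(\frac{\delta\theta b}\eta\Big)\sum_\rho D_\rho\le\frac\eta4\sum_{j\in W}|\omega_j''|.$$

*Class 2: $j$ is unrevealed and $q^*$ is exposed.* No sample is taken. Sum over $\omega'$ using (2), and over $(\omega'',I)$ using (8). The candidates with a given $q^*$ contribute at most $O(\theta r)z_{q^*}\ell_{q^*}$.

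We claim that, at the end of the exploration,
$$\sum_{q\text{ exposed}}z_q\ell_q\le\sum_{j\text{ revealed}}|\bar\omega_j|.\tag{9}$$
Fix a shelf and $u\ge0$. Let $q_1$ be its highest-ranked exposed request with hazard greater than $u$, if there is one. The total $z$-mass of $q_1$ and the requests behind it is at most $\Gamma b-\mu(q_1)<N(q_1)$. Every request ahead of $q_1$ has hazard greater than $u$.

So the $z$-mass of exposed requests with hazard greater than $u$ is at most the number of revealed regular requests with hazard greater than $u$. Integrating over $u$ and summing over shelves proves (9).

Since $\theta r=c_0\eta$, this class contributes at most $\frac\eta2\sum_{j\text{ revealed}}|\bar\omega_j|$.

*Class 3: $j$ is already revealed.* A yes is possible only if $(\omega',q^*)$ matches one of the at most $r$ successes of $\bar\omega_j$. By (8), each revealed paper contributes at most $4\theta r^2\le\eta r$.

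The three bounds add up to (5). ∎

### A.2 Proofs of Theorems 2–3 and Corollary 1: Global Optimality

Use a plan with loss at most $\mathsf{OPT}$ and gain at least $R$. Every credited success is a real bid, and $\phi_j$ is non-negative and non-increasing. Theorem 1(a) therefore gives $\mathbb E[\mathcal L]\le\Gamma\,\mathsf{OPT}$. Theorem 1(b), the monotonicity of $\gamma_r$ and the definition of advantage give $\mathbb E[\mathcal G_r]\ge(1-\eta)R$.

**Theorem 2.** Take $\eta=\varepsilon/(C_1r)$ and $b=\lceil C_2r^3\varepsilon^{-2}\ln(2/\varepsilon)\rceil$, with $C_1$ and then $C_2$ sufficiently large. Then $\Gamma\le1+\varepsilon$, and (1) gives $B\le(1+\varepsilon)b$. Hence $\sigma(k)\le(1+\varepsilon)k+2b$, so $K=2b$ suffices. ∎

**Corollary 1.** Apply Theorem 2 with $\varepsilon'=\varepsilon/3$ and $p_{\max}=1/2$. This bound on the benchmark's probabilities holds because $K\ge2$. For $k'\le(1+\varepsilon')k+K$,
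$$\log_2(k'+1)\le\log_2(1+\varepsilon')+\log_2(k+K+1)\le(1+\varepsilon')\log_2(k+K+1).$$
Since $(1+\varepsilon')^2(1-\varepsilon)\le1$, the algorithm has the required advantage. ∎

**Theorem 3.** Use shelves of size $b$, so that only the first shelf has positive hazards. Take $\eta=\min\{1/(8Lr),\sqrt{\ln(2b)/b}\}$. For fixed $r$, (1) gives $B=b+O(\sqrt{b\ln(2b)})$, and $\Gamma=1+O(\eta)$. ∎

### A.3 Proof of Theorem 4: Hardness

We use the hardness of bounded-occurrence 2-2 set splitting (Guruswami, 2004; see also Charikar et al., 2011). The input is a family of four-element sets, with each element in at most $D$ sets, for an absolute constant $D$. A coloring *splits* a set if it gives the set two red and two blue elements. For some constant $\beta>0$, it is NP-hard to distinguish families that can be split completely from those in which every coloring leaves at least a $\beta$ fraction unsplit.

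We may assume that every element lies in exactly $D$ sets. Discard unused elements and take four copies of the instance. For each element $v$, add the set of its four copies $D-\deg(v)$ times. Coloring two copies by a solution and two by its complement preserves satisfiability, and $\beta$ shrinks by at most a factor $D$.

**Construction.** The papers are the $d$ elements. Each reviewer has one similarity value $s$ on her *relevant* papers and zero elsewhere. Her *capacity* is $sb$. A *generalist* has similarity $1/2$ with every paper.

The constant $c_1=c_1(\beta)\in(0,1]$ is specified below. Set
$$\nu=(c_1/24)^2,\qquad T=\lfloor\nu b\rfloor,\qquad \Delta=\frac{c_1T}{2b^{3/2}},\qquad x_t=\frac12-\frac tb.$$
Thus $\Delta=\Theta(1/\sqrt b)$. We take $b$ large, and $d$ large in terms of $b$. There are three phases.

1. There are $\lceil d/b\rceil$ generalists, of total capacity $d/2+O(b)$.
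2. There are $T$ rounds. Put $m_t=\lceil b/(4(x_t-2/b))\rceil\in[b/2,b]$. Round $t$ has one reviewer for each sequence of $m_t$ sets, and their union is relevant to her. The common similarity is chosen so that the round has capacity $d/b$.
3. Further generalists bring the total capacity to $(1+\Delta)d+O(b)$.

For fixed $b$, the instance has polynomial size.

Call a paper *live* if it has no bid. A visible position *uses* its share of the capacity if it shows a live relevant paper, and otherwise *wastes* it. With an advantage, compute capacities from $f^+$ in the same way.

The number of papers with a bid, minus the capacity used, is a martingale. It has increments $O(b)$ and total conditional variance $O(d)$. By Freedman's inequality, its absolute value stays below $d/b$ with probability $1-e^{-\Omega(d)}$. Assume this event holds.

If a fraction $x$ of the papers is live, the number $V$ of live papers in a uniformly random set has mean $4x$. Let $\Lambda$ be the sum of $m_t$ independent copies of $V$. For a random reviewer of round $t$, $\Lambda$ counts her live relevant papers with multiplicity. Her sets are disjoint except with probability $O(b^2/d)$.

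**Satisfiable instances.** By regularity, a solution has $d/2$ red papers. In phase 1 show only live red papers. Afterwards, show as many live relevant papers as possible. Phase 1 wastes $O(d/b)$ capacity and leaves $O(d/b)$ red papers live.

At the end of round $t$, the live fraction is at least $x_t-2/b$, so $\mathbb E\Lambda\ge b$. The live set differs from the blue set in at most $(\nu+O(1/b))d$ papers. Hence
$$\operatorname{Var}V\le2\,\mathbb E|V-2|\le9\nu,\qquad \mathbb E(b-\Lambda)^+\le3\sqrt{\nu b}.$$
The live set was at least as large throughout the round. Phase 2 therefore wastes at most
$$3\sqrt{\nu/b}\cdot Td/b+O(b^2)=\Delta d/4+O(b^2).$$

Phase 3 wastes nothing while at least $b$ papers are live. So fewer than $b$ are live once total capacity $(1+\Delta/2)d$ has arrived. All of them are shown to the remaining $\Omega(d)$ generalists. The expected loss is $e^{-\Omega(d)}$.

**Unsatisfiable instances.** Consider any policy with relative advantage $\xi\le\Delta/10$. Capacities grow by a factor of at most $1+3\xi$. We show that it wastes at least $2\Delta d$.

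Let $x$ be the live fraction at the start of round $t$. If $x>x_{t-1}+1/\sqrt b$ for some $t$, then the waste is already at least $(1/\sqrt b-1/b)d\ge2\Delta d$.

Otherwise, in every round $x\le x_{t-1}+1/\sqrt b$, and the capacity bound gives $x\ge3/8$. Thus $\mathbb EV\in[3/2,5/2]$. Coloring the live papers blue shows that $\mathbb P(V\ne2)\ge\beta$, so $\operatorname{Var}V\ge\beta/4$. Also, $\mathbb E\Lambda\le b+4\sqrt b$. For large $b$, the Berry–Esseen theorem gives
$$\mathbb P(\Lambda\le b-\sqrt b)\ge c_1,$$
where $c_1>0$ depends only on $\beta$. This defines $c_1$.

The live set only shrinks, so each round wastes at least $c_1d/b^{3/2}$. The total is again at least $2\Delta d$.

The number of papers with a bid is therefore at most
$$(1+3\xi)(1+\Delta)d-2\Delta d+2d/b\le(1-\Delta/2)d.$$
Taking $c=c_1\nu/40$ ensures $c/\sqrt b\le\Delta/10$ and completes the proof. ∎

### A.4 Proof of Theorem 5: Unknown Arrival Order

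**Construction.** Choose an integer $h$ with $2^h\ge32C$, and let $M$ be a large multiple of $2^h$. There are $32C$ groups of $M$ papers. Every nonzero similarity is $1/2$. The reviewers are:

- $8M$ generalists, to whom all papers are relevant;
- $8\cdot2^{-h}M$ specialists per group, to whom only that group is relevant;
- $h$ private reviewers per paper, to whom only that paper is relevant.

There is one order for each group $G$. The generalists come first, in a fixed order. They are followed by the specialists of $G$, all private reviewers, and the remaining specialists.

**Bounding the optimal loss.** A policy that knows $G$ uses the generalists on the papers of $G$ that have no bid. In every other group, the private reviewers leave at most $2\cdot2^{-h}M$ papers without a bid, and the specialists then cover those papers. By Chernoff bounds, all these steps succeed with probability $1-e^{-\Omega(M)}$. Hence $\mathsf{OPT}\le e^{-\Omega(d)}$.

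**Bounding the algorithm's loss.** An algorithm that does not know the order treats the generalists in the same way for every $G$. They have $8CM$ visible positions in total, so some group $G$ receives at most $M/4$ of them in expectation.

Under the order for this $G$, its specialists have at most $M/4$ further visible positions. In expectation, at least $M/2$ papers of $G$ therefore reach their private reviewers without a bid. Each remains without a bid with probability at least $4^{-h}$, and no later reviewer can bid on it. The expected loss is at least $4^{-h}M/2=\Omega(d)$. ∎
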